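# Capacity of Finite State Channels with Feedback and Known Initial State: Computable Values and the Degree of Non-Computability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feedback capacity of finite state channels (FSCs) is known not to be Banach-Mazur computable, because computing it would solve the halting problem. This paper determines how much harder it can be, for FSCs with a known initial state and computable real transition probabilities. Suppose that there are at least three inputs, four outputs and four states, or at least two inputs, two outputs and eleven states. It is shown that, along a curve of channels, the feedback capacity is a positive multiple of the indicator function of the irrational numbers. For these alphabets, it is therefore not Banach-Mazur computable even with an oracle for the halting problem, and it is not the limit of any sequence of continuous functions. A coding theorem for arbitrary FSCs gives matching upper bounds: the second Turing jump always suffices, and the feedback capacity of every individual computable FSC is a computable number. For unifilar channels, and for channels with at most three states, the halting oracle suffices.

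## I. Introduction

A finite state channel (FSC) keeps a finite memory of its past, and this memory is in general hidden from both terminals [2]. With feedback, the transmitter can estimate the state and try to steer it. Finding the feedback capacity is thus partly a coding problem and partly a problem of control under partial observation.

The known capacity expressions are based on directed information [3]. A general information-spectrum formula is given in [4], and multi-letter upper and lower bounds for FSCs are given in [5]. The capacity is a limit of multi-letter expressions for strongly connected unifilar channels [6] and for indecomposable channels with unknown initial state [7].

The algorithmic study of FSCs began with channels without feedback. Their capacity cannot be approximated by an algorithm [8], and the capacity function is non-computable already for binary alphabets and two states [9]. Even a single value can be non-computable: every lower semicomputable number in $[0,1]$ is the capacity of an FSC with rational probabilities [10, Cor. 10.7].

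For channels with feedback, Grigorescu, Boche, Schaefer, and Poor [1] proved that the capacity of unifilar FSCs is not Banach-Mazur computable whenever all three alphabets have at least two elements. They encode the halting problem at a discontinuity of the capacity. They deduce that achievability or converse is non-computable and that no continuous finite-letter formula exists. They leave open whether the capacity of an individual channel is a computable number. More recently, undecidability of exact comparison with a rational threshold was stated in [11] for rational unifilar channels. That problem is different from approximation, which is our subject.

We strengthen the non-computability theorem of [1] by one Turing jump and show that no further strengthening of this kind is possible. Throughout, the initial state is known and, as in [1], an algorithm receives the transition probabilities as computable real numbers. Write $\emptyset'$ for the halting problem and $\emptyset''$ for the halting problem of machines with oracle $\emptyset'$. For $|\mathcal X|,|\mathcal Y|,|\mathcal S|\ge2$, the results are as follows.

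| Class of FSCs | Oracle that is necessary and sufficient | Limits needed in a formula with continuous terms |
|---|---|---|
| unifilar, or at most 3 states | $\emptyset'$ | one |
| at least 3 inputs, 4 outputs, 4 states | $\emptyset''$ | two |
| at least 11 states | $\emptyset''$ | two |

The lower bounds in the first row are due to [1]. The upper bounds in that row show that a stronger lower bound requires non-unifilar channels with at least four states. In the last row, even a machine with the halting oracle cannot guarantee an error smaller than that of the constant estimate $\frac12\log\min\{|\mathcal X|,|\mathcal Y|\}$. We also prove that the feedback capacity of *every* computable FSC is a computable number. This answers the question left open in [1], and it contrasts with the case without feedback.

Several ideas are taken from other fields. Our construction is related to the value 1 problem for probabilistic automata [12]. For automata of unbounded size, the related isolation problem is known to be $\Sigma^0_2$-complete [13]. The use of $(2^z+2^{-z})/2$ to compare two counts appears in work on weighted automata [14]. Invariant measures on beliefs were used for partially observable decision processes in [15], and they were turned into block strategies indexed by supports in [16]. Related uses of supports appear in [17], [18]. The additivity arguments with a logarithmic correction follow [2], [5].

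Sections II and III fix the tools and the channel model, Section IV states the questions, and Section V recalls the notions of computability. Section VI contains the lower bound. Section VII proves the coding theorem and the general upper bounds. Section VIII treats unifilar channels and channels with at most three states. Section IX concerns multi-letter formulas, and Section X concludes.

### Notation

Logarithms have base 2. The set of distributions on $\mathcal S$ is $\mathcal P(\mathcal S)$. Its elements are row vectors, $e_s$ is the point mass at $s$, and $b(T)=\sum_{s\in T}b(s)$. The all-one column vector is $\mathbf 1$, and $\mathbb 1\{\cdot\}$ is an indicator.

## II. Preliminaries

**Definition 1.** A *strategy* $u$ of length $n$ consists of maps $u_t:\mathcal Y^{t-1}\to\mathcal X$, $1\le t\le n$. It sends $x_t=u_t(y^{t-1})$. A *random strategy* $U$ is drawn before transmission, independently of the randomness of the channel.

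A random strategy induces the causally conditioned distribution
$$p(x^n\|y^{n-1})=\Pr\big(U_t(y^{t-1})=x_t\text{ for all }t\le n\big),$$
and every causally conditioned distribution arises in this way. Moreover [3], [4],
$$I(U;Y^n)=I(X^n\to Y^n)\le I(X^n;Y^n).\tag{1}$$
The *information density* is $\imath(U;Y^n)=\log\frac{\Pr(Y^n|U)}{\Pr(Y^n)}$.

**Lemma 1** ([19]). *Consider a code with $M$ equally likely messages and error probability $\varepsilon$. If $U$ is the strategy of the transmitted message, then for every $R$,*
$$\Pr\big(\imath(U;Y^n)<nR\big)\le\varepsilon+2^{nR}/M.$$

We use two facts from ergodic theory [20], [21]. Let $\nu$ be a stationary law on two-sided sequences over a compact metric space. Let $(Y_t)$ be a finite-valued component of the sequence, with entropy rate $h_\nu(Y)$.

- The law $\nu$ is an average of ergodic laws, and $h_\nu(Y)$ is the corresponding average of their entropy rates.
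- If $\nu$ is ergodic, then time averages of integrable functions converge to their means, almost surely and in $L^1$. Also $-\frac1n\log\nu(Y^n)\to h_\nu(Y)$ in $L^1$.

## III. Finite State Channels with Feedback

### A. Basic Definitions

An FSC on finite alphabets $\mathcal X,\mathcal Y,\mathcal S$ is a conditional distribution $P(y,s'|x,s)$ of the output and next state, given the input and current state. Let $\mathcal P$ denote the set of all FSCs on these alphabets. We write
$$A_{x,y}(s,s')=P(y,s'|x,s),\qquad A_{x^n,y^n}=A_{x_1,y_1}\cdots A_{x_n,y_n}.$$
The *zero pattern* of $P$ is the set of positions at which $P$ vanishes. The channel is *unifilar* if every row of every $A_{x,y}$ has at most one nonzero entry.

**Definition 2.** A feedback code of length $n$ consists of one strategy for each message and a decoder defined on $\mathcal Y^n$. Fix an initial state $s_0$, known to both terminals. A rate $R\ge0$ is *achievable* if there are codes of every length $n$, with at least $2^{nR}$ messages, whose average error probability tends to zero. The *feedback capacity* $C_{FB}(P,s_0)$ is the supremum of the achievable rates.

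Fano's inequality and (1) give
$$C_{FB}(P,s_0)\le\log\min\{|\mathcal X|,|\mathcal Y|\}.\tag{2}$$

### B. Beliefs and Supports

The *belief* $B_t$ is the conditional distribution of the state $S_t$ given $(U,Y^t)$. Put $w(y|x,b)=bA_{x,y}\mathbf 1$. Then $B_0=e_{s_0}$ and
$$\Pr(Y_t=y|U,Y^{t-1})=w(y|X_t,B_{t-1}),\qquad w(Y_t|X_t,B_{t-1})\,B_t=B_{t-1}A_{X_t,Y_t}.\tag{3}$$
The support of the belief evolves according to
$$\delta(T,x,y)=\{s':A_{x,y}(s,s')>0\text{ for some }s\in T\},\qquad T\subseteq\mathcal S.$$
Iteration defines $\delta(T,x^t,y^t)$. This set may be empty, and it is monotone in $T$.

## IV. Problem Formulation

The reduction in [1] shows that the feedback capacity is at least as hard as the halting problem. It does not show whether that is the only obstacle.

**Question 1:** *For fixed alphabets, can the feedback capacity be computed with an oracle for the halting problem? If not, which oracle is needed, and how does the answer depend on the number of states?*

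A function can be non-computable although each of its values is computable.

**Question 2:** *Does every individual computable FSC have computable lower and upper bounds that converge to its feedback capacity?*

Continuous finite-letter formulas are excluded in [1]. This leaves room for a limit of such formulas, as in [6], [7].

**Question 3:** *Is the feedback capacity of general FSCs the limit of a sequence of continuous finite-letter optimization problems?*

## V. Computability Framework

We follow [22], [23]. A sequence $(a_n)$ of reals is *computable relative to* a set $\mathcal O\subseteq\mathbb N$ if a Turing machine with oracle $\mathcal O$, on input $(n,k)$, returns a rational within $2^{-k}$ of $a_n$. When no oracle is mentioned, none is used. Computable numbers, channels, and sequences of channels are defined in the same way. A *representation* of a computable channel is a program that approximates its entries.

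**Definition 3.** A real function $F$ of computable channels is

- *Borel-Turing computable relative to $\mathcal O$* if a machine with oracle $\mathcal O$ approximates $F(P)$ to any requested precision from any representation of $P$;
- *Banach-Mazur computable relative to $\mathcal O$* if $(F(P_n))$ is computable relative to $\mathcal O$ for every computable sequence $(P_n)$.

The first property implies the second. Without an oracle, these are the notions used in [1].

A function on a product of simplices is *computable continuous* if it maps computable sequences to computable sequences and has a computable modulus of uniform continuity. Mutual information is such a function. The class is effectively closed under sums, products, finite minima and maxima, and maximization over a simplex.

We use the following standard facts.

- The oracle $\emptyset'$ decides the sign of a computable real from its representation.
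- The oracle $\emptyset''$ decides whether a computable sequence in $[0,1]$ has supremum 1, since this is a $\Pi^0_2$ statement.
- The set $\mathrm{Inf}$ of programs that enumerate infinite sets is Turing equivalent to $\emptyset''$. It is not decidable with the oracle $\emptyset'$.

## VI. Computability Analysis

We construct a curve of channels along which the feedback capacity is discontinuous at every point. It gives a negative answer to the first part of Question 1.

**Theorem 1.** *Assume one of the following:*

*(i) $|\mathcal X|\ge3$, $|\mathcal Y|\ge4$, $|\mathcal S|\ge4$, and $c=1$;*

*(ii) $|\mathcal X|\ge2$, $|\mathcal Y|\ge2$, $|\mathcal S|\ge11$, and $c=\log\min\{|\mathcal X|,|\mathcal Y|\}$.*

*Then for every $s_0$ there is a computable continuous curve of FSCs $P_\alpha$, $\alpha\in[0,1]$, such that*
$$C_{FB}(P_\alpha,s_0)=\begin{cases}0,&\alpha\text{ rational},\\ c,&\alpha\text{ irrational}.\end{cases}$$

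**Corollary 1.** *Under (i) or (ii), there is a computable sequence of FSCs $(P_n)$ such that every sequence of rationals $(r_n)$ with $|r_n-C_{FB}(P_n,s_0)|<c/2$ computes $\emptyset''$. In particular, $C_{FB}(\cdot,s_0)$ is not Banach-Mazur computable relative to the halting problem.*

*Proof of Theorem 1.* The plan is the following.

- We build a channel with one idle input. Every other input destroys the channel unless the hidden state is 1.
- For irrational $\alpha$, a transmitter that idles eventually becomes almost certain that the state is 1.
- For rational $\alpha$, its belief in state 1 stays bounded away from one.
- We convert the channel to binary alphabets.

**Step I: The channel.** Take the inputs $\{0,1,*\}$, the outputs $\{0,1,2,3\}$, and the states $\{0,1,2,3\}$, labeled so that $s_0=2$. State 0 is absorbing and always produces output 0. In state 1, an input $x\in\{0,1\}$ produces output $x$ and keeps the state. In states 2 and 3, such an input produces output 0 and leads to state 0.

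The idle input $*$ keeps the state within $\{1,2,3\}$. On these states, let $A_{*,y}=K_y$, where
$$K_1=\frac16\begin{pmatrix}1&0&0\\0&2^\alpha&0\\0&0&2^{-\alpha}\end{pmatrix},\quad
K_2=\frac16\begin{pmatrix}1&0&0\\0&\frac12&0\\0&0&2\end{pmatrix},\quad
K_3=\frac16\begin{pmatrix}1&0&0\\1&\frac32&\frac16\\1&\frac32&\frac16\end{pmatrix}.$$
The row sums of $K_1+K_2+K_3$ are at most $17/18$. With the remaining probability, the output is 0 and the next state is 2. This defines $K_0$.

For larger alphabets, additional inputs act like input 0, additional outputs never occur, and additional states act like state 0.

Consider the belief on $\{1,2,3\}$ while the transmitter idles. Write $[r,z]$ for the belief proportional to $(r,2^z,2^{-z})$. Output 0 always resets the belief to $e_2$. From $e_2$, outputs 1 and 2 change nothing, and output 3 leads to $[2,\log3]$. Multiplication by the matrices gives
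$$[r,z]\xrightarrow{\,1\,}[r,z+\alpha],\qquad [r,z]\xrightarrow{\,2\,}[r,z-1],\qquad [r,z]\xrightarrow{\,3\,}[\theta(z)r+2,\ \log3],\tag{4}$$
where $\theta(z)=2/(2^z+2^{-z})$. The function $\theta$ equals 1 at zero and decreases strictly with $|z|$.

**Step II: Irrational $\alpha$.** The numbers $i\alpha-j$ with $i,j\in\mathbb N$ are dense in $\mathbb R$. Hence $z=\log3+i\alpha-j$ can be made arbitrarily close to zero. By (4), the output word $0\,3\,(1^i2^j3)^k$ leads from any belief to $[r,\log3]$ with
$$r=2\big(1+\theta(z)+\dots+\theta(z)^k\big).$$
Given $\varepsilon>0$, choose $i,j,k$ so that the resulting probability $r/(r+10/3)$ of state 1 is at least $1-\varepsilon$.

This word has positive probability from each of the states $1,2,3$. So there is an $n_0$ such that it appears within $n_0$ idle steps with probability at least $1-\varepsilon$. The transmitter idles until the first appearance and then sends $n-n_0$ uncoded bits. The receiver sees the same word and knows where these bits begin. The error probability is at most $2\varepsilon$. Since $\varepsilon$ is arbitrary, $C_{FB}\ge1$.

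The reverse inequality is verified in Remark 2. It is not needed for any of the consequences of Theorem 1.

**Step III: Rational $\alpha$.** If $\alpha$ has denominator $m$, then $z$ always lies in $\log3+\frac1m\mathbb Z$. Since $\log3$ is irrational, there is a $\bar\theta<1$ with $\theta(z)\le\bar\theta$ on this set. Induction using (4) gives $r\le2/(1-\bar\theta)$. The belief in $\{2,3\}$ is therefore always at least
$$\frac{2}{r+2}\ge\kappa:=\frac{1-\bar\theta}{2-\bar\theta}>0.$$
The same lower bound $\kappa$ holds at the belief $e_2$.

Take a code of length $n$ with $M$ messages. Let $E$ be the event that the transmitter idles throughout, or that its first other input leads to state 0. Then $\Pr(E)\ge\kappa$.

Let $q(y^t)$ be the probability of $y^t$ under idle inputs. For every message,
$$\Pr(E,\ Y^n=y^n\mid\text{message})\le\sum_{t=0}^nq(y^t)\,\mathbb 1\{y_{t+1}=\dots=y_n=0\}.$$
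The right side does not depend on the message, and its sum over $y^n$ is $n+1$. Decoding sets are disjoint, so $\Pr(E,\text{ correct decoding})\le(n+1)/M$. The error probability is thus at least $\kappa-(n+1)/M$, and no positive rate is achievable.

**Step IV: Case (ii).** Use the states $0,1,2,3$, six states $(s,j)$ with $s\in\{1,2,3\}$ and $j\in\{0,1\}$, and one state $g$. State 0 is as before. State $g$ is absorbing and noiseless on $\min\{|\mathcal X|,|\mathcal Y|\}$ letters. Declare one input to be idle.

Two idle steps simulate one idle step of Step I, with its output written as two binary digits. In state $s\in\{1,2,3\}$, the channel emits the first digit $j$ with its marginal probability and moves to $(s,j)$. From there, it draws the second digit and the next state from their conditional distribution. Each first digit has probability at least $1/18$, so all entries are computable continuous in $\alpha$.

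Outside $g$, every other input produces output 0. It leads to $g$ from state 1, and to state 0 from all remaining states. Additional states again act like state 0.

At even times, the beliefs under idle inputs are those of Step I. At odd times, every other input surely leads to state 0. Step III therefore applies unchanged. Step II, with one additional use of the channel to enter $g$, gives $C_{FB}\ge c$ for irrational $\alpha$. Equality follows from (2). ∎

*Proof of Corollary 1.* Let $\alpha_n$ be the sum of $2^{-k^2}$ over all steps $k\ge1$ at which program $n$ enumerates a new element. This is a computable sequence in $[0,1]$. If $n\notin\mathrm{Inf}$, then $\alpha_n$ is rational. If $n\in\mathrm{Inf}$, its binary expansion has infinitely many ones with unbounded gaps, so it is irrational. Put $P_n=P_{\alpha_n}$. Then $n\in\mathrm{Inf}$ if and only if $r_n>c/2$. This comparison is decidable because $2^c$ is an integer. ∎

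**Remark 1.** Corollary 1, with $c=1$, also holds for indecomposable FSCs with six inputs, eight outputs and seven states. In the channel of Step I, let each nonzero state store an additional bit. At each step this bit is redrawn uniformly and appended to the output. The next input must repeat it, and otherwise the channel enters state 0, whose output is constant.

With feedback the bit can always be repeated, so Steps II and III remain valid. Under any fixed input sequence, the state at time $n$ is 0 with probability at least $1-2^{1-n}$, whatever the initial state. The channel is therefore indecomposable in the sense of [1], [2].

## VII. Computability Analysis of Achievability and Converse

According to [1], at least one of achievability and converse cannot be given by computable continuous bounds. On the curve of Theorem 1, both fail by the full amount $c$.

**Corollary 2.** *Under (i) or (ii), let $F$ and $G$ be continuous on $\mathcal P$ and satisfy $F\le C_{FB}(\cdot,s_0)\le G$ on all computable channels. Then $F(P_\alpha)\le0$ and $G(P_\alpha)\ge c$ for every $\alpha$.*

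*Proof.* The rationals and the computable irrationals are both dense in $[0,1]$. ∎

Tight computable bounds do exist once a finite amount of information about the channel is supplied. We now describe this information.

**Definition 4.** Let $\mathcal F$ be a family of subsets of $\mathcal S$ that contains a nonempty set and is closed under taking subsets. An input $x$ is *safe at* $T\in\mathcal F$ if $\delta(T,x,y)\in\mathcal F$ for all $y$. The family is *invariant* if each of its members has a safe input. A strategy is *safe from* $T$ if $\delta(T,x^t,y^t)\in\mathcal F$ for all $t$ and all output sequences.

For an invariant family, define
$$L_n(\mathcal F)=\min_{\emptyset\ne T\in\mathcal F}\ \max_{U\text{ safe from }T}\ \min_{s\in T}I(U;Y^n|S_0=s).$$
A union of invariant families is invariant, and the definition gives
$$L_n(\mathcal F\cup\mathcal F')\ge\min\{L_n(\mathcal F),L_n(\mathcal F')\}.\tag{5}$$

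Let $Z_{\mathcal F}=\{(T,s):s\in T\in\mathcal F\}$. Call a nonempty set $Z\subseteq Z_{\mathcal F}$ *closed* if $(\delta(T,x,y),s')\in Z$ whenever $(T,s)\in Z$, the input $x$ is safe at $T$, and $P(y,s'|x,s)>0$. For closed $Z$, put
$$V_n(Z)=\max_{(T,s)\in Z}\ \max_{U\text{ safe from }T}I(U;Y^n|S_0=s).$$

Finally, with the channel started in $s_0$, let
$$\rho_n(\mathcal F)=\max_u\sum_{y^n}\max_{T\in\mathcal F}\sum_{s\in T}A_{x^n,y^n}(s_0,s),\qquad x_t=u_t(y^{t-1}).$$
This is the largest probability with which the transmitter can name a member of $\mathcal F$ that contains $S_n$. Randomization does not increase it. After naming a set, the transmitter can continue with safe inputs and update the set by $\delta$. Hence $\rho_n(\mathcal F)$ is nondecreasing in $n$, and we denote its limit by $\rho(\mathcal F)$. The family $2^{\mathcal S}$ of all subsets is invariant and has $\rho=1$.

**Theorem 2.** *For every FSC and every invariant family $\mathcal F$, the limit $L(\mathcal F)=\lim_nL_n(\mathcal F)/n$ exists, and*
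$$L(\mathcal F)=\sup_n\frac{L_n(\mathcal F)-\log|Z_{\mathcal F}|}{n}=\min_{Z\text{ closed}}\ \inf_n\frac{V_n(Z)+\log|Z|}{n}.\tag{6}$$
*For every known initial state $s_0$,*
$$C_{FB}(P,s_0)=\max\{L(\mathcal F):\mathcal F\text{ invariant},\ \rho(\mathcal F)=1\}.\tag{7}$$

**Corollary 3.** *For arbitrary finite alphabets and every $s_0$:*

1. *$C_{FB}(P,s_0)$ is a computable number for every computable FSC $P$.*
2. *$C_{FB}(\cdot,s_0)$ is Borel-Turing computable relative to $\emptyset''$.*

Thus Question 2 has a positive answer, and the oracle in Corollary 1 is optimal. The proof of Theorem 2 rests on three lemmas.

- Lemma 2 constructs codes from an invariant family.
- Lemma 3 extracts an invariant family from strategies that convey information with non-vanishing probability.
- Lemma 4 uses feedback to retry after decoding errors, and so shows that the two bounds in (6) agree.

### A. Codes from an Invariant Family

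**Lemma 2.** *The limit $L(\mathcal F)$ exists and equals the supremum in (6). Let $0<R<L(\mathcal F)$. For each length $N$ there are encoders with $\lceil2^{NR}\rceil$ messages, one for each nonempty $T\in\mathcal F$, and one common decoder, with the following properties. The encoder for $T$ is safe from $T$. Its error probability tends to zero as $N\to\infty$, from every initial state $s\in T$.*

*Proof.* Fix $n$ and $R,\gamma>0$ with $nR<L_n(\mathcal F)-\log|Z_{\mathcal F}|-\gamma$. For each $T$, let $p_T$ attain the maximum in the definition of $L_n(\mathcal F)$. For $z=(T,s)$, put
$$\lambda_z(u,y^n)=\frac{\Pr(y^n|u,s)}{\sum_{u'}p_T(u')\Pr(y^n|u',s)},$$
with value zero if the denominator vanishes.

Use $\ell=\lfloor N/n\rfloor$ blocks of length $n$, followed by safe inputs. For each message $m$, block $k$, and set $T$, draw an independent strategy $U_{m,k,T}\sim p_T$. The encoder updates its initial set by $\delta$. If the set at the start of block $k$ is $T_k$, it uses $U_{m,k,T_k}$. This encoder is safe.

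Let $Y_{(k)}$ be the output of block $k$. The decoder accepts $m$ if some sequence $z_k=(T'_k,s'_k)\in Z_{\mathcal F}$ satisfies
$$\prod_{k=1}^\ell\lambda_{z_k}(U_{m,k,T'_k},Y_{(k)})\ge2^{\ell(L_n(\mathcal F)-\gamma)}.$$
It returns the accepted message if there is exactly one.

Consider the transmitted message with the true sequence of sets and states. The logarithms of the factors are almost surely bounded by a constant. Given the earlier blocks and the state at the start of the current one, each has mean at least $L_n(\mathcal F)$. By the Azuma-Hoeffding inequality, this message is accepted with probability tending to one.

The strategies of any other message are independent of the outputs. For fixed $(z_k)$, its product therefore has mean at most one. By Markov's inequality, some wrong message is accepted with probability at most
$$\lceil2^{NR}\rceil\,|Z_{\mathcal F}|^\ell\,2^{-\ell(L_n(\mathcal F)-\gamma)}\to0.$$
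Summing the error probabilities over the finitely many initial pairs $(T,s)$ yields one codebook that works for all of them.

Fano's inequality for these codes gives $\liminf_NL_N(\mathcal F)/N\ge R$. This lower limit is nonnegative, so it is at least the supremum in (6). That supremum is at least $\limsup_nL_n(\mathcal F)/n$. All claims follow. ∎

### B. Extraction of an Invariant Family

**Lemma 3.** *Fix an FSC, a compact set $\mathcal B\subseteq\mathcal P(\mathcal S)$, and $R,\beta>0$. Suppose that for infinitely many $n$ there are an initial state, a random strategy $U$, and an event $E$ determined by $(U,Y^n)$, such that $\Pr(E)\ge\beta$ and, on $E$,*
$$\imath(U;Y^n)\ge nR\qquad\text{and}\qquad B_1,\dots,B_n\in\mathcal B.$$
*Then there are an invariant family $\mathcal G$ with $L(\mathcal G)\ge R$ and a belief $b\in\mathcal B$ with $\operatorname{supp}b\in\mathcal G$.*

*Proof.* **Step I: Conditioning on $E$.** Let $\mu$ be the law of $(U,Y^n)$ given $E$. Its relative entropy with respect to the original law is at most $\log(1/\beta)$. The chain rule, (3), and Pinsker's inequality give
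$$\frac1n\sum_{t=1}^n\mathbb E_\mu\big\|\mu(Y_t=\cdot\,|U,Y^{t-1})-w(\cdot|X_t,B_{t-1})\big\|_1\to0.\tag{8}$$
Relative entropy is nonnegative and $\mu(y^n)\le\Pr(y^n)/\beta$. Therefore
$$I_\mu(U;Y^n)\ge\mathbb E_\mu\log\frac{\Pr(Y^n|U)}{\mu(Y^n)}\ge nR+\log\beta.$$
Let $\varphi(x,b)$ be the entropy of $w(\cdot|x,b)$. By (8) and the uniform continuity of entropy,
$$H_\mu(Y^n)-\sum_{t=1}^n\mathbb E_\mu\varphi(X_t,B_{t-1})\ge nR-o(n).\tag{9}$$

**Step II: A stationary limit.** Extend $(X_t,Y_t,B_t)_{1\le t\le n}$, distributed according to $\mu$, to a two-sided sequence by a fixed symbol. Shift it so that a uniformly chosen time in $\{1,\dots,n\}$ becomes time zero, and call the resulting law $\nu_n$. The sequence space is compact and metrizable. Hence a subsequence of $(\nu_n)$ converges weakly to a stationary law $\nu$. We claim:

- (a) $B_0\in\mathcal B$ almost surely.
- (b) $w(Y_1|X_1,B_0)B_1=B_0A_{X_1,Y_1}$ almost surely.
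- (c) Given $X_1$ and all coordinates at times $t\le0$, the output $Y_1$ has law $w(\cdot|X_1,B_0)$.
- (d) $h_\nu(Y)-\mathbb E_\nu\varphi(X_1,B_0)\ge R$.

Conditions (a) and (b) define topologically closed sets of $\nu_n$-probability at least $1-1/n$, so they hold under $\nu$.

For (c), let $f$ be a continuous function of $X_1$ and finitely many coordinates at times $t\le0$, and put
$$\xi=f\cdot\big(\mathbb 1\{Y_1=y\}-w(y|X_1,B_0)\big).$$
By (8), $\mathbb E_{\nu_n}\xi\to0$. Thus $\mathbb E_\nu\xi=0$ for all such $f$ and all $y$, which is equivalent to (c).

For (d), we use the block estimate from Misiurewicz's proof of the variational principle [20]. Cut $Y^n$ into blocks of length $k$ and average over the $k$ offsets. Subadditivity and concavity of entropy give
$$H_\mu(Y^n)\le\frac1k\sum_{t=1}^nH_\mu(Y_{t+1}^{t+k})+k\log|\mathcal Y|\le\frac nkH_{\nu_n}(Y^k)+k\log|\mathcal Y|.$$
Insert this into (9), divide by $n$, and let first $n$ and then $k$ tend to infinity.

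**Step III: An ergodic component.** Almost every ergodic component of $\nu$ satisfies (a) and (b). Under $\nu$, the shifts of $\xi$ are bounded martingale differences, so their time averages tend to zero almost surely. Hence $\xi$ has mean zero in almost every component. Applying this to a countable dense set of functions $f$ shows that almost every component satisfies (c).

The left side of (d) is the average of its values on the components. We may therefore assume that $\nu$ is ergodic and satisfies (a)–(d).

**Step IV: The family.** Let $\mathcal G$ consist of all sets $T$ with $\nu(\operatorname{supp}B_0=T)>0$, together with their subsets. By (a), it contains the support of some $b\in\mathcal B$. By (b) and (c), almost surely
$$\operatorname{supp}B_t=\delta(\operatorname{supp}B_0,X^t,Y^t)\in\mathcal G\quad\text{for all }t\ge1.\tag{10}$$
Put $p_b(x^n\|y^{n-1})=\prod_{t=1}^n\nu(x_t|x^{t-1},y^{t-1},B_0=b)$, with an arbitrary choice on null histories. Again by (b) and (c), for almost every $b$,
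$$\nu(x^n,y^n|B_0=b)=p_b(x^n\|y^{n-1})\;bA_{x^n,y^n}\mathbf 1.\tag{11}$$

Fix $T$ with $\nu(\operatorname{supp}B_0=T)>0$. Choose $\zeta>0$ such that
$$E_T=\{\operatorname{supp}B_0=T,\ B_0(s)\ge\zeta\text{ for all }s\in T\}$$
has positive probability. Draw $b$ from the law of $B_0$ given $E_T$, and then draw a strategy $U'$ that realizes $p_b$.

A history compatible with $U'$ either has $\delta(T,x^t,y^t)=\emptyset$ or has positive probability in (11). By (10), $U'$ is almost surely safe from $T$, and hence from every subset of $T$. In particular, $\mathcal G$ is invariant.

Now use $U'$ from a fixed initial state $s\in T$. Since $e_s\le b/\zeta$, equation (11) shows that the law of $(b,X^n,Y^n)$ is at most $\Lambda$ times the $\nu$-law of $(B_0,X^n,Y^n)$, where $\Lambda=1/(\zeta\nu(E_T))$. In particular, each output sequence has probability at most $\Lambda\nu(y^n)$. Therefore
$$I(U';Y^n|S_0=s)\ge\mathbb E\log\frac{e_sA_{X^n,Y^n}\mathbf 1}{\nu(Y^n)}-\log\Lambda\ge\mathbb E\log\frac{bA_{X^n,Y^n}\mathbf 1}{\nu(Y^n)}-\log\Lambda.$$
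The second inequality is nonnegativity of relative entropy, conditionally on $(b,U')$.

Under $\nu$, we have $B_0A_{X^n,Y^n}\mathbf 1=\prod_tw(Y_t|X_t,B_{t-1})$. The last logarithm inside the expectation, divided by $n$, thus converges in $L^1(\nu)$ to the left side of (d). Since $\Lambda$ does not depend on $n$, its expectation under the present law has the same limit. This holds for all $T$ and $s$ as above, so $L(\mathcal G)\ge R$. ∎

### C. Matching the Two Bounds

**Lemma 4.** *For every invariant family, $L(\mathcal F)$ equals the last expression in (6).*

*Proof.* Let $Z$ be closed, and consider a safe strategy of length $n+m$ started from a pair in $Z$. Revealing the pair of set and state at time $n$ costs at most $\log|Z|$ bits. Given this pair and $Y^n$, the remaining strategy is safe from the current set. The chain rule yields
$$V_{n+m}(Z)\le V_n(Z)+V_m(Z)+\log|Z|.$$
By Fekete's lemma, $V(Z)=\lim_nV_n(Z)/n$ exists and equals the infimum in (6). The definitions give $L_n(\mathcal F)\le V_n(Z)$. It remains to show that $L(\mathcal F)\ge R$ whenever $0<R<R'<\min_ZV(Z)$.

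**Step I: An auxiliary channel.** Define an FSC $\hat P$ with state set $Z_{\mathcal F}$. In state $(T,s)$, an input that is not safe at $T$ is replaced by a fixed safe input depending only on $T$. Then $s$ evolves according to $P$, and $T$ evolves according to $\delta$.

For a given initial $T$, the transmitter can carry out these replacements itself. Every strategy for $\hat P$ thus yields a strategy for $P$ that is safe from $T$ and has the same output law for each $s\in T$. Safe strategies are left unchanged. The closed sets are exactly the nonempty sets of states that $\hat P$ cannot leave.

Fix a closed $Z$, and take an initial state and a strategy that attain $V_n(Z)$. Since $\imath\le-\log\Pr(Y^n)$, we have $\Pr(\imath>n\log|\mathcal Y|+a)\le2^{-a}$ for $a\ge0$. Hence
$$V_n(Z)=\mathbb E\,\imath\le nR'+n\log|\mathcal Y|\,\Pr(\imath\ge nR')+2.$$
So $\Pr(\imath\ge nR')$ is bounded away from zero for large $n$. Apply Lemma 3 to the restriction of $\hat P$ to $Z$, with $\mathcal B=\mathcal P(Z)$, and take the union of the resulting families over all closed $Z$.

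By (5), we obtain an invariant family $\mathcal G$ for $\hat P$ with $L(\mathcal G)\ge R'$. Every closed set contains a state $z$ with $\{z\}\in\mathcal G$.

**Step II: Restarts.** Let $d=|Z_{\mathcal F}|$. In a *restart*, the transmitter draws $J$ uniformly from $\{0,\dots,d\}$, sends $J$ independent uniform inputs, and guesses a nonempty set $\Gamma\in\mathcal G$ uniformly.

The states reachable from any given state form a closed set, and each of them is reachable within $d$ steps. Hence there is an $\eta>0$ such that, from every state, a restart ends with the state in $\Gamma$ with probability at least $\eta$.

**Step III: Retrying after errors.** Fix $\varepsilon\in(0,\eta)$. For large $n$, Lemma 2 for $\hat P$ and $\mathcal G$ provides encoders of length $n$ with $M=\lceil2^{nR}\rceil$ messages and a common decoder. The error probability is at most $\varepsilon$ whenever the state lies in the set used by the encoder.

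Send $\ell$ independent uniform messages, one per block, using the encoder for the current guess $\Gamma$. Restart before the first block and after every wrongly decoded block. The transmitter recognizes these blocks through feedback. After a correctly decoded block, update $\Gamma$ by the support map of $\hat P$, replacing an empty result by any nonempty member of $\mathcal G$.

Let $a_k$ be the probability that the state lies in $\Gamma$ at the start of block $k$. Let $f_k$ be the error probability of that block. A correct guess stays correct after correct decoding, and an error triggers a restart. Thus
$$a_{k+1}\ge(1-\varepsilon)a_k+\eta f_k,\qquad\text{and so}\qquad\sum_{k=1}^\ell f_k\le\frac{1+\ell\varepsilon}{\eta}.$$

Pad the transmission to length $N=\ell(n+d)$. The positions of the blocks can be described by $\ell\log(d+1)$ bits. Given these positions, apply Fano's inequality to each message. From every initial state, the mutual information between the messages and $Y^N$ is at least
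$$\Big(\ell-\frac{1+\ell\varepsilon}{\eta}\Big)\log M-\ell-\ell\log(d+1).$$
The messages and the transmitter's random choices determine a random strategy. By data processing and Step I, the displayed quantity is a lower bound on $L_N(\mathcal F)$. Letting $\ell\to\infty$ gives
$$L(\mathcal F)\ge\frac{(1-\varepsilon/\eta)\,nR-1-\log(d+1)}{n+d}.$$
The constant $\eta$ depends on neither $n$ nor $\varepsilon$. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

### D. Proof of the Coding Theorem

*Proof of Theorem 2.* Lemmas 2 and 4 give (6).

For achievability in (7), let $\rho(\mathcal F)=1$ and $0<R<L(\mathcal F)$. Given $\varepsilon>0$, a prefix of fixed length lets the transmitter name a set $T\in\mathcal F$ that contains the state with probability at least $1-\varepsilon$. It then uses the encoder for $T$ from Lemma 2, at a rate strictly between $R$ and $L(\mathcal F)$. The decoder does not need to know $T$. For large lengths, the overall rate exceeds $R$ and the error probability is at most $2\varepsilon$. Hence $R$ is achievable.

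For the converse, let $0<R<C_{FB}(P,s_0)$. Take codes of a larger rate whose error probability tends to zero. By Lemma 1, $\Pr(\imath\ge nR)\to1$. Let $\mathcal F$ be the union of $\{\emptyset\}$ and all invariant families with $L\ge R$. For $\tau\in(0,1)$, put
$$\mathcal B=\{b:b(T)\le1-\tau\text{ for all }T\in\mathcal F\}.$$

Suppose that $\Pr(B_1,\dots,B_n\in\mathcal B)$ does not tend to zero. Lemma 3 then gives a $b\in\mathcal B$ with $\operatorname{supp}b\in\mathcal F$. This is impossible, since $b(\operatorname{supp}b)=1$.

With probability tending to one, there are therefore a time $t\le n$ and a set $T\in\mathcal F$ with $B_t(T)>1-\tau$. In particular $\mathcal F\ne\{\emptyset\}$, so $\mathcal F$ is invariant and $L(\mathcal F)\ge R$ by (5). At the first such time, let the transmitter name $T$ and switch to a strategy that is safe from $T$. This shows that $\rho(\mathcal F)\ge1-\tau$. Since $\tau$ is arbitrary, $\rho(\mathcal F)=1$, and the maximum in (7) is at least $R$. ∎

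*Proof of Corollary 3.* The zero pattern determines the invariant families, the safe strategies, and the closed sets. Given this pattern and a representation of $P$, the sequences $L_n(\mathcal F)$, $V_n(Z)$, and $\rho_n(\mathcal F)$ are computable. To compute $L(\mathcal F)$, evaluate the lower and upper bounds in (6) until they are as close as required.

For a fixed $P$, the zero pattern and a maximizing family in (7) are finite data that can be written into the program. This proves the first claim. The oracle $\emptyset''$ decides the zero pattern and each of the finitely many conditions $\rho(\mathcal F)=1$. This proves the second. ∎

**Remark 2.** Formula (7) gives the upper bound deferred in case (i) of Theorem 1. An invariant family that contains $\{0\}$, or the singleton of a copy of state 0, has $L=0$. Suppose that it contains none of these but contains $\{2\}$ or $\{3\}$. Every nonempty support reached from there by idle inputs meets $\{2,3\}$. Only the idle input is then safe, and again $L=0$. The only remaining family is $\{\emptyset,\{1\}\}$. Its safe inputs at $\{1\}$ produce only the outputs 0 and 1, so $L\le1$.

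## VIII. Unifilar Channels and Channels with at Most Three States

We complete the answer to Question 1 by showing that Corollary 1 requires both non-unifilar channels and a fourth state.

**Theorem 3.** *Fix the alphabets and $s_0$. On the unifilar FSCs, and on all FSCs if $|\mathcal S|\le3$, the feedback capacity is Borel-Turing computable relative to $\emptyset'$. For channels in these classes whose entries are given as fractions, it can be computed to any precision without an oracle.*

The theorem follows from an algebraic description of the maximum in (7).

**Lemma 5.** *For each class in Theorem 3, one can compute finitely many polynomials in the entries of $P$, with rational coefficients, whose signs effectively determine the zero pattern and a list $\mathcal R$ of invariant families such that*
$$C_{FB}(P,s_0)=\max_{\mathcal F\in\mathcal R}L(\mathcal F).$$

*Proof.* For a unifilar channel, the transmitter knows the state. Thus $\rho(\mathcal F)$ is the maximal probability of reaching $\{s:\{s\}\in\mathcal F\}$ in a finite Markov decision process. Whether this probability is one can be decided from the zero pattern [24, Sec. 10.6]. The entries of $P$ therefore serve as the polynomials. From now on, let $|\mathcal S|\le3$.

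**Step I: Reduction to one case.** Given $\mathcal F$, call a state *dead* if no state $s$ with $\{s\}\in\mathcal F$ can be reached from it in zero or more steps.

If no state is dead, then every closed set $Z$ for the family $2^{\mathcal S}$ contains a pair $(T,s)$ with $\{s\}\in\mathcal F$. Hence $V_n(Z)\ge L_n(\mathcal F)$, and (6) gives $L(2^{\mathcal S})\ge L(\mathcal F)$. We can therefore let $\mathcal R$ consist of $2^{\mathcal S}$ and those families that have a dead state and satisfy $\rho=1$.

If $s_0$ is dead, then $\rho=0$. If $\{s_0\}\in\mathcal F$, then $\rho=1$. Up to relabeling, only one case remains:
$$\mathcal S=\{0,1,2\},\qquad 0\text{ is absorbing},\qquad s_0=2,\qquad\mathcal F=\{\emptyset,\{1\}\}.$$
Here $\rho=\sup_{n,u}\Pr(S_n=1)$, and some input keeps state 1 fixed.

**Step II: A criterion.** Let $K_{x,y}$ be the restriction of $A_{x,y}$ to $\{1,2\}$. Let $\mathcal X_i$ be the set of inputs that cannot lead from $i$ to 0 in one step, and put $\mathcal X_{12}=\mathcal X_1\cap\mathcal X_2$. Let $\mathcal M$ consist of the identity and all finite products of matrices $K_{x,y}$ with $x\in\mathcal X_{12}$.

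Call $i\in\{1,2\}$ *approachable* if $e_i$ lies in the closure of the normalized nonzero vectors $(1,1)K$, $K\in\mathcal M$. Replacing $(1,1)$ by a strictly positive vector changes coordinate ratios by a bounded factor, so it gives the same notion.

The *rows* of an input $x\in\mathcal X_2$ are the vectors $e_2K_{x,y}$. Call a row *mixed* if both entries are positive, and *winning* if only the first is positive. We claim that $\rho=1$ if and only if one of the following holds.

1. Some $x\in\mathcal X_2$ has a winning row and no mixed row.
2. Some $x\in\mathcal X_2$ has a winning row, and state 1 or state 2 is approachable.
3. Some $x\in\mathcal X_2$ has a mixed row, and state 1 is approachable.

**Step III: Sufficiency.** Under condition 1, repeat $x$ until a winning row occurs, and then hold state 1.

Assume condition 2 or 3, and fix $\varepsilon\in(0,1)$. Some input-output word leads with positive probability from $e_2$ to a belief with $b(1)\ge1-\varepsilon$, where the first input $x_1$ is in $\mathcal X_2$ and all later inputs are in $\mathcal X_{12}$. Take a shortest such word. It does not return to $e_2$, so all its beliefs after time zero have $b(1)>0$. Let $\varepsilon'\in(0,1-\varepsilon)$ be smaller than these values.

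A *round* starts from the belief $e_2$ and sends $x_1$. It then sends independent uniform inputs from $\mathcal X_{12}$ until $b(1)\ge1-\varepsilon$, which is a success, or $b(1)\le\varepsilon'$, which is a failure. By approachability, one fixed word leads every belief between these thresholds past one of them, with probability bounded below. So the round ends almost surely. The shortest word above shows that it succeeds with probability at least some $\eta>0$ that does not depend on $\varepsilon'$.

After a success, use the input that holds state 1. After a failure, begin a new round as if the state were 2. This assumption is correct with probability at least $1-\varepsilon'$. Allowing $k$ rounds gives
$$\rho\ge(1-\varepsilon)(1-\varepsilon')^k\big(1-(1-\eta)^k\big).$$
Let $\varepsilon'\to0$, then $k\to\infty$, and then $\varepsilon\to0$.

**Step IV: Necessity.** Assume that all three conditions fail. Let $p$ be the smallest positive entry of $P$, and fix a strategy of length $n$.

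*First suppose that there is no winning row.* Then there is no mixed row, or state 1 is not approachable. Consider a vector $v=e_2K_{x,y}K$ with $x\in\mathcal X_2$ and $K\in\mathcal M$. As the factors are applied, the vector stays a multiple of $e_2$ unless it becomes a multiple of a mixed row. From then on, its coordinate ratio is bounded because state 1 is not approachable. Hence there is a constant $\Lambda$ with $v_1\le\Lambda v_2$ for all these vectors.

Let $v(y^t)$ be the vector of the probabilities $\Pr(Y^t=y^t,S_t=i)$, $i=1,2$. Define $\tilde v(y^t)\le v(y^t)$ by the same recursion, with two changes. Before an input outside $\mathcal X_2$, delete both entries. Before an input in $\mathcal X_2\setminus\mathcal X_1$, delete the first entry. Then $\tilde v$ is always a multiple of $e_2$ or of a vector considered above, so $\tilde v_1\le\Lambda\tilde v_2$.

Whenever mass $m$ is deleted, mass at least $pm/(1+\Lambda)$ enters state 0 at that step. The total deleted mass is therefore at most $(1+\Lambda)\Pr(S_n=0)/p$. It follows that
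$$\Pr(S_n=1)\le\Lambda\Pr(S_n=2)+\frac{1+\Lambda}{p}\Pr(S_n=0).$$
This bounds $\Pr(S_n=1)$ away from one, uniformly in the strategy and in $n$.

*Now suppose that there is a winning row.* Then neither state is approachable, and every input with a winning row also has a mixed row. Call $x\in\mathcal X_2$ *inert* if it has neither kind of row. Inert inputs keep the state at 2. The first other input leads, with probability at least $p$, to state 0 or to a mixed row.

After a mixed row, both entries of the belief stay above a constant $\kappa>0$ as long as the inputs lie in $\mathcal X_{12}$. The first input outside $\mathcal X_{12}$ then leads to state 0 with probability at least $p\kappa$. Whether or not these inputs occur, $\Pr(S_n\ne1)\ge p^2\kappa$. This proves the criterion.

**Step V: Definability.** State $i$ is not approachable if and only if there are two probability vectors whose convex cone contains $(1,1)$, excludes $e_i$, and is mapped into itself by all $K_{x,y}$ with $x\in\mathcal X_{12}$. Such a cone clearly prevents approach. Conversely, one can take the closed convex cone generated by the vectors $(1,1)K$.

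The criterion is therefore a first-order formula over the ordered field of reals in the entries of $P$. By Tarski's theorem [25], it can be converted effectively into a Boolean combination of sign conditions on rational polynomials. These polynomials, together with the entries of $P$, have the required properties. ∎

*Proof of Theorem 3.* The signs in Lemma 5 can be found with the oracle $\emptyset'$, or by exact arithmetic if the entries are fractions. Each $L(\mathcal F)$ is then computed from (6). ∎

**Remark 3.** For computable real entries, the oracle in Theorem 3 is necessary whenever all alphabets have at least two elements [1]. A variant of the argument in [1] shows this for every error below $c/2$, where $c=\log\min\{|\mathcal X|,|\mathcal Y|\}$.

Let the initial state ignore the input. With probability $\lambda$, it emits 1 and passes to an absorbing noiseless state. Otherwise it emits 0 and persists. This unifilar channel has capacity $c$ for $\lambda>0$ and capacity 0 for $\lambda=0$. Now take $\lambda_n=2^{-l}$ if machine $n$ halts at step $l$, and $\lambda_n=0$ if it never halts.

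## IX. Feedback Capacity as a Multi-Letter Optimization Problem

A multi-letter formula with a single limit has the form
$$C_{FB}(P,s_0)=\lim_{N\to\infty}\ \max_{u\in\mathcal U_N}\Phi_N(u,P),\tag{12}$$
where each $\mathcal U_N$ is compact and each $\Phi_N$ is continuous. Every term of this sequence is continuous in $P$. The next theorem therefore answers Question 3 in the negative, without any computability assumption on $\Phi_N$.

**Theorem 4.** *Fix the alphabets and $s_0$.*

1. *Under (i) or (ii) of Theorem 1, no sequence of continuous functions $F_N$ satisfies $C_{FB}(\cdot,s_0)=\liminf_NF_N$ on $\mathcal P$. In particular, no formula (12) holds for all FSCs.*
2. *On each class in Theorem 3, $C_{FB}(\cdot,s_0)$ is the pointwise limit of a computable sequence of computable continuous functions.*
3. *For arbitrary alphabets, $C_{FB}(\cdot,s_0)=\lim_k\lim_NF_{k,N}$ on $\mathcal P$ for a computable double sequence of computable continuous functions.*

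*Proof.* If a sequence as in the first claim existed, Theorem 1 would give
$$[0,1]\setminus\mathbb Q=\bigcup_m\bigcap_{N\ge m}\{\alpha:F_N(P_\alpha)\ge c/2\}.$$
Each set in this union is closed and contains no rational, so it is nowhere dense. Together with the rational points, these sets would cover $[0,1]$. This contradicts Baire's theorem.

For the second claim, let $\pi_1,\dots,\pi_m$ be the polynomials of Lemma 5. Put
$$\psi_+(t)=\min\{1,\max\{t,0\}\},\qquad\psi_-(t)=\psi_+(-t),\qquad\psi_0=1-\psi_+-\psi_-.$$
For each sign vector $\sigma$ that occurs in the class, define $\chi_{\sigma,N}(P)=\prod_j\psi_{\sigma_j}(N\pi_j(P))$. For fixed $P$ and large $N$, this equals one if $P$ has sign vector $\sigma$, and zero otherwise.

Define $L_N^\sigma(\mathcal F;P)$ like $L_N(\mathcal F)$, but with the safe strategies prescribed by the zero pattern belonging to $\sigma$. This function is computable continuous on all of $\mathcal P$. If $\mathcal R_\sigma$ is the list belonging to $\sigma$, then
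$$F_N(P)=\sum_\sigma\chi_{\sigma,N}(P)\max_{\mathcal F\in\mathcal R_\sigma}\frac{L_N^\sigma(\mathcal F;P)}{N}$$
converges to the capacity on the class, by Lemma 5.

For the third claim, use the entries of $P$ as the polynomials and put
$$F_{k,N}(P)=\sum_\sigma\chi_{\sigma,N}(P)\max_{\mathcal F\text{ invariant for }\sigma}\rho_N(\mathcal F)^k\,\frac{L_N^\sigma(\mathcal F;P)}{N}.$$
As $N\to\infty$, this tends to $\max_{\mathcal F}\rho(\mathcal F)^kL(\mathcal F)$. As $k\to\infty$, the latter tends to the right side of (7). ∎

## X. Conclusion

For a computable FSC with known initial state, the feedback capacity is one of finitely many computable numbers $L(\mathcal F)$. Once the zero pattern is known, the only remaining difficulty is to select the right one. For unifilar channels and for channels with at most three states, the selection is made by finitely many sign tests, so the halting oracle suffices. With at least three inputs, four outputs and four states, the selection can express irrationality. The second Turing jump is then necessary and sufficient, and a formula with continuous terms needs exactly two limits.

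For binary inputs and outputs, our results place the smallest number of states at which this happens between four and eleven. We do not know its exact value.

## References

[1] A. Grigorescu, H. Boche, R. F. Schaefer, and H. V. Poor, "Capacity of finite state channels with feedback: Algorithmic and optimization theoretic properties," in *Proc. IEEE ISIT*, 2022, arXiv:2201.11639.

[2] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[3] J. L. Massey, "Causality, feedback and directed information," in *Proc. ISITA*, 1990.

[4] S. Tatikonda and S. Mitter, "The capacity of channels with feedback," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[5] H. H. Permuter, T. Weissman, and A. J. Goldsmith, "Finite state channels with time-invariant deterministic feedback," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[6] H. H. Permuter, P. Cuff, B. Van Roy, and T. Weissman, "Capacity of the trapdoor channel with feedback," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

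[7] R. Dabora and A. J. Goldsmith, "On the capacity of indecomposable finite-state channels with feedback," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[8] D. Elkouss and D. Pérez-García, "Memory effects can make the transmission capability of a communication channel uncomputable," *Nature Commun.*, vol. 9, 2018.

[9] H. Boche, R. F. Schaefer, and H. V. Poor, "Shannon meets Turing: Non-computability and non-approximability of the finite state channel capacity," arXiv:2008.13270, 2020.

[10] S. Douglas and N. Mghirbi, "Undecidable quantum storage: No algorithm can tell from the noise rate whether a fixed circuit remembers," arXiv:2611.29134, 2026. Corollary 10.7 is quoted as reported in "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[11] A. Majumdar, "Shannon meets Gödel-Tarski-Löb: Undecidability of Shannon feedback capacity for finite-state channels," arXiv:2603.17317, 2026.

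[12] H. Gimbert and Y. Oualhadj, "Probabilistic automata on finite words: Decidable and undecidable problems," in *Proc. ICALP*, 2010.

[13] R. Chadha, A. P. Sistla, and M. Viswanathan, "Probabilistic automata with isolated cut-points," in *Proc. MFCS*, 2013.

[14] W. Czerwiński, E. Lefaucheux, F. Mazowiecki, D. Purser, and M. A. Whiteland, "The boundedness and zero isolation problems for weighted automata over nonnegative rationals," arXiv:2205.13516, 2022.

[15] X. Venel and B. Ziliotto, "Strong uniform value in gambling houses and partially observable Markov decision processes," *SIAM J. Control Optim.*, vol. 54, 2016.

[16] K. Chatterjee, R. Saona, and B. Ziliotto, "The complexity of POMDPs with long-run average objectives," arXiv:1904.13360, 2019.

[17] N. Fijalkow, A. Ghosh, R. Kniazev, G. A. Pérez, and P. Vandenhove, "Approximating the reachability value of posterior-deterministic POMDPs," arXiv:2602.07473, 2026.

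[18] A. Asadi, K. Chatterjee, and D. Lurie, "The complexity of approximating the value in revealing POMDPs with long-run average objectives," arXiv:2609.01099, 2026.

[19] S. Verdú and T. S. Han, "A general formula for channel capacity," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[20] P. Walters, *An Introduction to Ergodic Theory*. Springer, 1982.

[21] R. M. Gray, *Entropy and Information Theory*, 2nd ed. Springer, 2011.

[22] M. B. Pour-El and J. I. Richards, *Computability in Analysis and Physics*. Springer, 1989.

[23] R. I. Soare, *Recursively Enumerable Sets and Degrees*. Springer, 1987.

[24] C. Baier and J.-P. Katoen, *Principles of Model Checking*. MIT Press, 2008.

[25] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*. Univ. of California Press, 1951.
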